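\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Optimal Finite-Sample Bounds for Reinforcement Learning\\ with Exploring Starts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With exploring starts, a learner may begin each episode at any state-action pair. For stochastic shortest path problems in which all policies are proper, Chen, Ross and Youssef showed that a variant of Monte Carlo Exploring Starts (MCES) finds an optimal policy with probability $1-\delta$ from $\tilde\cO(SAK^3\Delta^{-2}\log^3\frac1\delta)$ episodes. Here $S$ and $A$ count states and actions, $K$ measures episode length, and $\Delta$ is the smallest action gap over all policies. We give a model-free algorithm that needs only $\tilde\cO(SAK^2\Delta_\star^{-2}\log\frac1\delta)$ episodes when $\Delta_\star\le1$, where $\Delta_\star\ge\Delta$ is the gap of the optimal policy alone, and we show that this is optimal up to logarithmic factors. The algorithm uses the states visited during an episode. For algorithms that observe only returns, as their MCES variant does, we prove that the optimal rates are $\tilde\Theta(SAK^3\Delta^{-2})$ in terms of $\Delta$ and $\tilde\Theta(SAK^4\Delta_\star^{-2})$ in terms of $\Delta_\star$, provided $S\ge K$.
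\end{abstract}

\section{Introduction}

Many reinforcement learning methods are trained in a simulator which is placed in a chosen position and then run until the task ends. The tabular prototype is Monte Carlo Exploring Starts (MCES), which starts episodes at every state-action pair, averages their returns, and acts greedily with respect to the averages \citep{sutton}. The natural cost of such a method is the number of episodes it samples.

\citet{cry} gave a finite sample bound for this protocol in undiscounted Markov decision processes (MDPs) with random episode lengths. If all policies are proper, their variant of MCES returns an exactly optimal policy with probability $1-\delta$ after
\begin{equation}\label{eq:old}
\cO\left(\frac{SAK^3}{\Delta^2}\,\log\frac{K}{\Delta_\star}\,\log^3\frac{SAK}{\delta}\right)
\end{equation}
episodes. The gap $\Delta$ is a minimum over all $A^S$ policies. It must be known in advance, and it can be arbitrarily smaller than the gap $\Delta_\star$ of the optimal policy.

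In this paper we determine the number of episodes that the problem requires. Under the same assumption on the MDP and the same sampling protocol, we give a model-free algorithm which, for $\epsilon\le1$, finds a policy that is $\epsilon$-optimal at every state from $\tilde\cO(SAK^2\epsilon^{-2}\log\frac1\delta)$ episodes (Theorem~\ref{thm:main}). Taking $\epsilon<\Delta_\star$ gives an optimal policy. Compared with (\ref{eq:old}), this saves a factor $K$, replaces $\Delta$ by $\Delta_\star$, and replaces $\log^3\frac1\delta$ by $\log\frac1\delta$. If the optimal policy is unique, no gap needs to be known (Corollary~\ref{cor:main}).

Our algorithm bootstraps from the states it visits, so it is not a Monte Carlo method in the strict sense. We show that looking beyond returns is necessary by finding the best rates available from returns alone (Theorems~\ref{thm:mces} and~\ref{thm:lower}). For gaps at most $1$ and $S\ge K$, the minimax numbers of episodes are as follows, up to logarithmic factors.
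\begin{center}
\begin{tabular}{lcc}
\toprule
The learner observes & In terms of $\Delta$ & In terms of $\Delta_\star$\\
\midrule
whole episodes & $SAK^2/\Delta^2$ & $SAK^2/\Delta_\star^2$\\
returns only & $SAK^3/\Delta^2$ & $SAK^4/\Delta_\star^2$\\
\bottomrule
\end{tabular}
\end{center}

\section{Related Work}

Most work on MCES is asymptotic. \citet{tsitsiklis} proved convergence in discounted MDPs when the starting pairs are uniform and only the starting pair is updated. \citet{chen18} and \citet{liu} extended this to the stochastic shortest path problem (SSPP). \citet{oliviers} recently gave new counterexamples, together with a rescaling of the learning rates that restores convergence. These papers give no rates. The closest result to ours is (\ref{eq:old}), and we know of no later improvement of it.

A second line of work assumes a generative model and counts transitions. For discounted MDPs with effective horizon $H$, the optimal number is $\tilde\Theta(SAH^3\epsilon^{-2})$ \citep{azar}. Model-free algorithms attain it for $\epsilon\le1$ \citep{sidford}, for $\epsilon\le\sqrt H$ \citep{jin}, and now for all $\epsilon<H$ \citep{modelfree}. For the SSPP, \citet{tarbouriech} gave the first bounds, and \citet{chen23} gave minimax bounds, again of cubic order. The first step of an episode simulates one call to a generative model, so these algorithms can be run with exploring starts. The resulting number of episodes is cubic in the horizon.

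Bounds that are quadratic in the horizon are known for time-homogeneous finite-horizon MDPs with a fixed initial distribution. They carry higher powers of $S$, either in the leading term \citep{dann} or in an additive term \citep{zhang,zhou}; see also \citet{harder} for a separation of that setting from contextual bandits. They control the value at the initial distribution only. With exploring starts we obtain a bound that is linear in $SA$, controls all states at once, and allows unbounded episodes.

Several of our tools come from this literature. The planning loop of Algorithm~\ref{alg:main} is the truncated variance-reduced value iteration of \citet{jin}, which builds on \citet{sidford}; we adapt it to the weighted norm of the SSPP. Lemma~\ref{lem:var} is a total variance bound of the kind used by \citet{azar}. Our exploration routine combines the block updates of delayed Q-learning \citep{strehl} with the inverse-count bonuses of \citet{menard}, and it aims at a coverage condition from experimental design, as in \citet{li}. The new step is Lemma~\ref{lem:cover}, which reaches this condition for all policies and all starting pairs, without a model and at a cost linear in $SA$.

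Algorithm~\ref{alg:soft} is the exponential weights method of \citet{evendar}, also known as policy mirror descent \citep{lan}, run on Monte Carlo returns. Our contribution there is a short high-probability analysis for the SSPP and, mainly, the proof that its rate is optimal. The lower bounds cited above concern learners that see transitions, and so do not measure the cost of seeing only returns. For policy evaluation, related advantages of bootstrapping over Monte Carlo were studied by \citet{cheikhi}.

\section{Preliminaries}

\subsection{Markov Decision Processes and Exploring Starts}

The MDP has a set $\cS'$ of $S$ transient states, a terminal state $\tilde s$, a set $\cA$ of $A\ge2$ actions, rewards $r(s,a)\in[0,1]$ and an unknown kernel $p(\cdot|s,a)$. We write $\cX=\cS'\times\cA$. Policies are deterministic and stationary unless stated otherwise. As in \citet{cry}, every policy is \emph{proper}, meaning that it reaches $\tilde s$ almost surely, and the learner knows an integer $K$ such that every policy reaches $\tilde s$ within $K$ steps with probability at least $1-e^{-1}$ from every state.

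To sample an \emph{episode}, the learner chooses a pair $(s,a)$ and a policy $\pi$. The episode starts in $s$, takes action $a$, and then follows $\pi$ until termination. Its \emph{return} is the sum of its rewards. We count every episode that is started, even if only its first transition is used. An algorithm is \emph{returns-only} if it observes nothing about an episode except its return. We allow such algorithms to use randomized stationary policies. The algorithms of \citet{tsitsiklis} and \citet{cry} are returns-only.

\subsection{Value Functions}

A function $f$ on $\cS'$ is always extended by $f(\tilde s)=0$. For $x\in\cX$, let $Pf(x)$ and $\Var_x(f)$ be the mean and variance of $f(s')$ when $s'\sim p(\cdot|x)$. For a function $U$ on $\cX$, put $\overline U(s)=\max_aU(s,a)$. Let $d_x^\pi(y)$ be the expected number of visits to the pair $y$ in an episode that starts at $x$ and follows $\pi$. The value functions of $\pi$ are
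\[
q_\pi(x)=\sum_y d^\pi_x(y)r(y),\qquad v_\pi(s)=q_\pi(s,\pi(s)).
\]
Their maxima over $\pi$ are $q_\star$ and $v_\star$. Since all policies are proper, for any real-valued reward function the maxima are attained by a single policy, and $q_\star=r+Pv_\star$ and $v_\star=\overline{q_\star}$ \citep{bt}. We often use the following comparison principle, obtained by iterating its hypothesis: if $f(s)\le(r+Pf)(s,\pi(s))$ for all $s$, then $f\le v_\pi$. It holds for any reward function, and also with both inequalities reversed.

\subsection{Contraction Structure}

Let $w(s)$ be the largest expected episode length from $s$, and put $W:=2K$. Then $w\le K\sum_{j\ge0}e^{-j}\le W$, and the Bellman equation for unit rewards gives $1+Pw(s,a)\le w(s)$. Hence an episode has expected length at most $W$ however its actions are chosen. In particular $\sum_yd^\pi_x(y)\le W$ and $0\le v_\star\le W$. The weight $\phi:=1+w/W$ on $\cS'$ satisfies
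\begin{equation}\label{eq:weight}
1\le\phi(s)\le2,\qquad P\phi(s,a)\le\phi(s)-1/W .
\end{equation}

\subsection{Suboptimality Gaps}

Let $\Delta(\pi)$ be the smallest positive value of $\overline{q_\pi}(s)-q_\pi(s,a)$ over $(s,a)\in\cX$, or $\infty$ if there is none. Put $\Delta=\min_\pi\Delta(\pi)$, and let $\Delta_\star$ be the gap of an optimal policy. We assume that some policy is not optimal, so that $\Delta\le\Delta_\star\le W$. Since $v_\pi(s)\le q_\star(s,\pi(s))$,
\begin{equation}\label{eq:gap}
\|v_\star-v_\pi\|_\infty<\Delta_\star\quad\Longrightarrow\quad\pi\text{ is optimal.}
\end{equation}

The two gaps can be far apart. Suppose that both actions at a state $s_2$ terminate, with rewards $0$ and $1$. At a state $s_1$, one action moves to $s_2$ with reward $0$ and the other terminates with reward $\beta<1/2$. Then $\Delta_\star=1-\beta$, whereas $\Delta=\beta$.

\section{Finite Sample Analysis with Exploring Starts}

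\subsection{Main Results}

An estimation error at a pair $y$ affects the value of $\pi$ in proportion to $d_x^\pi(y)$. A policy that visits poorly sampled pairs many times per episode is therefore hard to evaluate, but running it also collects many of the missing samples. The routine \textsc{Cover} (Algorithm~\ref{alg:cover}) searches for such policies and runs them until none is left. It returns an estimate of $PV_0$ for a given function $V_0$. Algorithm~\ref{alg:main} uses this estimate to halve the error of its current value function.

Given $\epsilon\in(0,1]$ and $\delta\in(0,1)$, define
\begin{gather*}
\iota=20\log\frac{SAW}{\epsilon\delta},\qquad n=\left\lceil\Big(\frac{150W}{\epsilon}\Big)^2\iota\right\rceil,\qquad \ell=\lceil9\log(40W)\rceil,\qquad m=\ell nSA,\\
J=\lceil\log_2(W/\epsilon)\rceil,\qquad L=96W,\qquad M=\lceil48W\iota\rceil .
\end{gather*}
The rewards used in Algorithm~\ref{alg:main} are observed during the first step of \textsc{Cover}.

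\begin{algorithm}[htbp]
\caption{Learning with exploring starts}\label{alg:main}
\begin{algorithmic}[1]
\STATE Initialize $V\leftarrow0$ and $\pi$ arbitrarily
\FOR{$j=0,\dots,J-1$}
\STATE $\alpha\leftarrow2^{-j}W$,\quad $\theta\leftarrow\alpha/(16W)$,\quad $V_0\leftarrow V-2\alpha$ on $\cS'$,\quad $Q_0\leftarrow r+\textsc{Cover}(V_0)$
\FOR{$t=0,\dots,L-1$}
\STATE $V_{t+1}\leftarrow V_t$
\FOR{each $s\in\cS'$ with $\overline{Q_t}(s)>V_t(s)$}
\STATE $V_{t+1}(s)\leftarrow\min\{V_t(s)+\theta,\ \overline{Q_t}(s)\}$,\quad $\pi(s)\leftarrow\argmax_aQ_t(s,a)$
\ENDFOR
\FOR{each $x\in\cX$}
\STATE Sample $M$ episodes from $x$, and let $s'_1,\dots,s'_M$ be their states after one step
\STATE $Q_{t+1}(x)\leftarrow Q_t(x)+\frac1M\sum_{i=1}^M(V_{t+1}-V_t)(s'_i)$
\ENDFOR
\ENDFOR
\STATE $V\leftarrow V_L$
\ENDFOR
\STATE \textbf{Output:} $\pi$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htbp]
\caption{\textsc{Cover}$(V_0)$}\label{alg:cover}
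\begin{algorithmic}[1]
\STATE For each $x\in\cX$, sample $n$ episodes from $x$ and record only their first transitions
\STATE $N(x)\leftarrow n$ and $U(x)\leftarrow1$ for all $x\in\cX$
\WHILE{$U(x)=1$ for some $x$, and this loop has run fewer than $m$ times}
\STATE Sample an episode from such an $x$, following a greedy policy for $U$, and record all its transitions
\STATE For each of its transitions $(y,s')$, assign to $y$ the \emph{target} $\ \dfrac{n}{N(y)}+\dfrac1{8W}+\overline U(s')$
\STATE For each $y$, increase $N(y)$ by the number of visits to $y$ in the episode
\STATE Group the targets of each $y$ chronologically into blocks of $n$. For each newly completed block, set $U(y)\leftarrow\min\{U(y),\text{ mean of the block}\}$
\ENDWHILE
\STATE \textbf{Output:} $D$, where $D(y)$ is the mean of $V_0(s')$ over the $N(y)$ recorded transitions $(y,s')$
\end{algorithmic}
\end{algorithm}

Both algorithms can be implemented with counters, running sums and a second copy of $U$ and $N$. They are thus model-free, in the sense that they store $\cO(SA)$ numbers.

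\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:main} satisfies $v_\pi(s)\ge v_\star(s)-\epsilon$ for every $s\in\cS'$. The number of sampled episodes is always at most
\[
J(\ell+2)nSA=\cO\left(\frac{SAK^2}{\epsilon^2}\,\log(2K)\,\log\frac{2K}{\epsilon}\,\log\frac{SAK}{\epsilon\delta}\right).
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Let $\Delta_1=\min\{\Delta_\star,1\}$. Given $\Delta_\star$, an optimal policy can be found with probability at least $1-\delta$ from
\begin{equation}\label{eq:new}
\cO\left(\frac{SAK^2}{\Delta_1^2}\,\log(2K)\,\log\frac{2K}{\Delta_1}\,\log\frac{SAK}{\Delta_1\delta}\right)
\end{equation}
episodes. If the optimal policy is unique, there is also an algorithm that knows no gap and, with probability at least $1-\delta$, stops within (\ref{eq:new}) episodes and outputs that policy.
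\end{corollary}

We next consider returns-only algorithms. The algorithm of \citet{cry}, which we call \emph{batch MCES}, runs $L_1$ rounds. In each round it averages $N_1$ fresh returns from every pair under the current policy, and then switches to a greedy policy for these averages. Algorithm~\ref{alg:soft} instead keeps all past returns and changes its policy gradually.

\begin{algorithm}[htbp]
\caption{Softmax MCES}\label{alg:soft}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,L_2$}
\STATE Let $\pi_t(a|s)$ be proportional to $\exp\big(\eta\sum_{k<t}R_k(s,a)\big)$
\STATE For each $x\in\cX$, sample one episode from $x$ following $\pi_t$ and observe its return $R_t(x)$
\ENDFOR
\STATE \textbf{Output:} a greedy policy for $Q=\frac1{L_2}\sum_tR_t$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mces}
Each of the following outputs an optimal policy with probability at least $1-\delta$.
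\begin{enumerate}
\item[(a)] Batch MCES with $L_1=\lfloor2W\log\frac{2W}{\Delta_\star}\rfloor+1$ and $N_1=\lceil32W^2\Delta^{-2}\log\frac{2SAL_1}{\delta}\rceil$. It samples $\tilde\cO(SAK^3\Delta^{-2}\log\frac1\delta)$ episodes.
\item[(b)] Algorithm~\ref{alg:soft} with $L_2=\lceil73W^4\Delta_\star^{-2}\iota'\rceil$ and $\eta=\sqrt{\iota'/(2W^2L_2)}$, where $\iota'=\log\frac{3SA}\delta$. It samples $\cO(SAK^4\Delta_\star^{-2}\log\frac{SA}\delta)$ episodes.
\end{enumerate}
\end{theorem}

All three rates are optimal up to logarithmic factors. Fix $S$, $A$ and $K$. Let $\cM(g)$ be the class of MDPs with these parameters and $\Delta\ge g$, and let $\cM_\star(g)\supseteq\cM(g)$ be the class with $\Delta_\star\ge g$. An algorithm is \emph{$\delta$-correct} on a class if it outputs an optimal policy with probability at least $1-\delta$ on each member. It has \emph{budget} $T$ if it never samples more than $T$ episodes.

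\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ such that the following hold for all $S,A\ge2$, $K\ge120$, $g\in(0,1]$ and $\delta\le1/4$.
\begin{enumerate}
\item[(a)] Any algorithm that is $\delta$-correct on $\cM(g)$ samples at least $cSAK^2g^{-2}\log\frac1\delta$ episodes in expectation on some member.
\item[(b)] If $S\ge K$, any returns-only algorithm that is $\delta$-correct on $\cM(g)$ needs a budget of at least $cSAK^3g^{-2}$.
\item[(c)] If $S\ge2\log_2K$, any returns-only algorithm that is $\delta$-correct on $\cM_\star(g)$ needs a budget of at least $cSAK^4g^{-2}/\log K$.
\end{enumerate}
\end{theorem}

\subsection{Upper Bounds}

We use three lemmas, which are proved in Appendix~\ref{app}. The first controls long episodes without truncating them.

\begin{lemma}\label{lem:tail}
Let $\tau$ and $R$ be the length and return of an episode whose first action and policy may be randomized. Then $\E e^{\tau/(2W)}\le2$, and $\E e^{\lambda(R-\E R)}\le e^{2\lambda^2W^2}$ for $|\lambda|\le1/(2W)$. Consequently, if $R_1,\dots,R_k$ are the returns of adaptively chosen episodes and $\mu_i$ is the mean of $R_i$ given the past, then
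\[
\PP\Big(\Big|\frac1k\sum_{i=1}^k(R_i-\mu_i)\Big|\ge t\Big)\le2\exp\Big(-\frac{kt^2}{8W^2}\Big)\qquad\text{for }0<t\le2W.
\]
\end{lemma}

The second bounds the variance of $v_\star$ accumulated along any policy, optimal or not.

\begin{lemma}\label{lem:var}
For every policy $\pi$ and pair $x$, we have $\sum_yd^\pi_x(y)\Var_y(v_\star)\le W^2$.
\end{lemma}

The third is where the factor $K$ is saved. With $n$ samples of each pair, the first sum below can be of order $W/n$. \textsc{Cover} reduces it to $1/n$ while multiplying the number of episodes by only $\cO(\log W)$.

\begin{lemma}\label{lem:cover}
Let $\epsilon\le\alpha\le W$, and let $V_0$ be a fixed function with $v_\star-3\alpha\le V_0\le v_\star$. With probability at least $1-11WmSAe^{-\iota}$, the final counts $N$ and the output $D$ of \textsc{Cover}$(V_0)$ satisfy, for all policies $\pi$ and all pairs $x$,
\[
\sum_y\frac{d_x^\pi(y)}{N(y)}\le\frac1n
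\qquad\text{and}\qquad
\sum_yd^\pi_x(y)\,|D(y)-PV_0(y)|\le\frac{\alpha}{16}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call one pass of the outer loop an epoch. In an epoch, \textsc{Cover} samples at most $(\ell+1)nSA$ episodes, and the inner loop samples $LMSA\le nSA$. This gives the stated count.

Every epoch has $\epsilon\le\alpha\le W$. Condition on the history before an epoch and suppose that $\|V-v_\star\|_\infty\le\alpha$, which is true for $j=0$. We show that, except with probability $12WmSAe^{-\iota}$, the epoch ends with
\begin{equation}\label{eq:halve}
\|V_L-v_\star\|_\infty\le\alpha/2\qquad\text{and}\qquad v_\pi\ge v_\star-\alpha/2 .
\end{equation}

\emph{A perturbed reward.} We have $v_\star-3\alpha\le V_0\le v_\star-\alpha$ on $\cS'$, so Lemma~\ref{lem:cover} applies. Assume its conclusion. Put $r'=r+D-PV_0$, and let $v'_\mu$ and $v'_\star$ denote values for the reward $r'$ under the true kernel. Then
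\begin{equation}\label{eq:perturb}
\|v'_\mu-v_\mu\|_\infty\le\alpha/16\ \text{ for every policy }\mu,\qquad\text{and so}\qquad\|v'_\star-v_\star\|_\infty\le\alpha/16 .
\end{equation}
We have $Q_0=r'+PV_0$ and $0\le V_{t+1}-V_t\le\theta$. Thus $(Q_t-r'-PV_t)(x)$ is a sum of $tM$ martingale differences, each with conditional range at most $\theta/M$. By the Azuma--Hoeffding inequality, its absolute value exceeds $\theta$ with probability at most $2e^{-2M/L}\le2e^{-\iota}$. Except with probability $2LSAe^{-\iota}\le WmSAe^{-\iota}$, we therefore have
\begin{equation}\label{eq:track}
\|Q_t-r'-PV_t\|_\infty\le\theta\qquad\text{for all }t<L .
\end{equation}

\emph{The values rise.} Let $c_t=25\alpha/8-t\theta/2$, so that $c_t\ge c_L=\alpha/8=2W\theta$. We claim that $V_t\ge v'_\star-c_t\phi$ for $t\le L$. For $t=0$ this follows from (\ref{eq:perturb}) and $\phi\ge1$. Suppose it holds for some $t<L$, and let $a$ be optimal at $s$ for the reward $r'$. By (\ref{eq:track}) and (\ref{eq:weight}),
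\[
\overline{Q_t}(s)\ge(r'+PV_t)(s,a)-\theta\ge v'_\star(s)-c_t\Big(\phi(s)-\frac1W\Big)-\theta\ge v'_\star(s)-c_t\phi(s)+\theta .
\]
Hence $V_{t+1}\ge\min\{V_t+\theta,\overline{Q_t}\}\ge v'_\star-c_t\phi+\theta\ge v'_\star-c_{t+1}\phi$, where the last step uses $\phi\le2$. This proves the claim. In particular,
\begin{equation}\label{eq:rise}
V_L\ge v'_\star-\alpha/4\ge v_\star-5\alpha/16>V_0\qquad\text{on }\cS'.
\end{equation}

\emph{The policy attains them.} By (\ref{eq:rise}), the value of every state $s$ is raised at least once during the epoch. Let $t$ be the last step at which this happens. The final action $\pi(s)$ is set at that step. Using (\ref{eq:track}) and $V_t\le V_L$,
\[
V_L(s)=V_{t+1}(s)\le Q_t(s,\pi(s))\le(r'+\theta+PV_L)(s,\pi(s)).
\]
The comparison principle and (\ref{eq:perturb}) give $V_L\le v'_\pi+W\theta\le v_\pi+\alpha/8$. Together with (\ref{eq:rise}) and $v_\pi\le v_\star$, this proves (\ref{eq:halve}).

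By induction, (\ref{eq:halve}) holds in the last epoch, where $\alpha/2\le\epsilon$, except with probability $12JWmSAe^{-\iota}$. To bound this, put $G=SAW/(\epsilon\delta)\ge4$. Since $J\le G$, $\ell\le21W$ and $n\le22501W^2\iota/\epsilon^2$,
\[
12JWmSAe^{-\iota}\le6\cdot10^6\,\iota\,G^5e^{-\iota}\,\delta=1.2\cdot10^8\,G^{-15}(\log G)\,\delta\le\delta. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For the first statement, take $\epsilon=\Delta_1/2$ and use (\ref{eq:gap}).

For the second, let $\epsilon_i=2^{-i}$ and $\delta_i=\delta/(4i^2)$ for $i=1,2,\dots$. In stage $i$, run Algorithm~\ref{alg:main} with $(\epsilon_i,\delta_i)$ to obtain $\pi_i$. Then estimate $q_{\pi_i}$ by averaging $\lceil8W^2\epsilon_i^{-2}\log(2SA/\delta_i)\rceil$ returns from each pair, and call the estimate $\hat q$. Stop and output $\pi_i$ if $\hat q(s,\pi_i(s))\ge\hat q(s,a)+2\epsilon_i$ for all $s$ and all $a\ne\pi_i(s)$.

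By Theorem~\ref{thm:main} and Lemma~\ref{lem:tail}, with probability at least $1-\sum_i2\delta_i\ge1-\delta$, every stage has $v_{\pi_i}\ge v_\star-\epsilon_i$ and $\|\hat q-q_{\pi_i}\|_\infty\le\epsilon_i$. On this event, a policy that passes the test is greedy for its own action values, and is therefore optimal. Once $4\epsilon_i\le\Delta_\star$, the policy $\pi_i$ is optimal, and by uniqueness it passes the test. The cost bounds of the stages grow geometrically, so their sum is of order (\ref{eq:new}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mces}]
(a) We follow \citet{cry}, with Lemma~\ref{lem:tail} in place of their truncation argument. With probability at least $1-\delta$, all $SAL_1$ averages have error less than $\Delta/2$. Each new policy $\pi_{k+1}$ is then greedy for $q_{\pi_k}$, and policy improvement gives $v_{\pi_{k+1}}\ge\overline{q_{\pi_k}}$. For an optimal policy $\pi_\star$, it follows that
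\[
(v_\star-v_{\pi_{k+1}})(s)\le P(v_\star-v_{\pi_k})(s,\pi_\star(s)).
\]
Now $v_\star-v_{\pi_0}\le W\phi$, and (\ref{eq:weight}) gives $P\phi(s,a)\le(1-\frac1{2W})\phi(s)$. After $L_1$ rounds the loss is thus at most $2We^{-L_1/(2W)}<\Delta_\star$, and (\ref{eq:gap}) applies.

(b) Let $v$ and $q$ be the averages of $v_{\pi_t}$ and $q_{\pi_t}$ over $t\le L_2$. Then $q=r+Pv$ and $v\le v_\star$. Put $\xi=W\sqrt{8\iota'/L_2}$. Since $L_2\ge2\iota'$, we have $\xi\le2W$ and $\eta\le1/(2W)$. By Lemma~\ref{lem:tail}, $\|Q-q\|_\infty\le\xi$ except with probability $2\delta/3$.

Fix $s$ and define $Z_t=\sum_a\exp\big(\eta\sum_{k\le t}(R_k(s,a)-v_{\pi_k}(s))\big)$. Then $Z_0=A$ and
\[
\frac{Z_t}{Z_{t-1}}=\sum_a\pi_t(a|s)\,e^{\eta(R_t(s,a)-v_{\pi_t}(s))}.
\]
The conditional mean of this ratio is $\E e^{\eta(R-\E R)}$, where $R$ is a return from $s$ under $\pi_t$. Lemma~\ref{lem:tail} gives $\E Z_{L_2}\le Ae^{2\eta^2W^2L_2}=Ae^{\iota'}$. By Markov's inequality, $Z_{L_2}\le e^{2\iota'}$ for all $s$ except with probability $\delta/3$. In that case $Q(s,a)-v(s)\le2\iota'/(\eta L_2)=\xi$ for all $(s,a)$.

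On both events, $(r+Pv)(s,a)\le v(s)+2\xi$ for all $(s,a)$. The comparison principle gives $v_\star\le v+2W\xi$, and hence $q\le q_\star\le q+2W\xi$. If $a$ maximizes $Q(s,\cdot)$, then
\[
q_\star(s,a)\ge q(s,a)\ge\overline q(s)-2\xi\ge v_\star(s)-3W\xi>v_\star(s)-\Delta_\star ,
\]
so $a$ is optimal at $s$.
\end{proof}

\subsection{Lower Bounds}

The three constructions share one component. Let $h=\lfloor K/6\rfloor\ge20$ and $\kappa=g/h\le1/20$. There is a prize state $s_+$ at which every action earns reward $1$, terminates with probability $1/h$, and otherwise stays at $s_+$. Its value is $h$. All other rewards are $0$. An \emph{exit with bias $b$} moves to $s_+$ with probability $\frac12+b$ and otherwise terminates, so it has value $h/2+bh$. States that a construction does not use terminate at once.

In each construction, an episode spends at most $h$ steps outside $s_+$ in expectation. Its expected length is then at most $2h\le K/3$, so the parameter $K$ is valid by Markov's inequality. Given the bit that says whether an episode reached $s_+$, the law of its return does not depend on the instance. We may therefore assume that a returns-only algorithm observes just this bit. We write $\kl$ for the relative entropy of Bernoulli laws, and use that $\kl(\frac12,\frac12+b)$ and $\kl(\frac12+b,\frac12)$ are at most $4b^2$ for $0\le b\le\frac14$.

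\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
This is the usual bandit argument. At each of the $S-1$ states other than $s_+$, let action $1$ exit with bias $\kappa$ and let the other actions exit with bias $0$. For such a state $s$ and an action $a\ne1$, form an alternative instance by giving $(s,a)$ the bias $2\kappa$. Both instances lie in $\cM(g)$, and they have no optimal policy in common. Only the episodes that start at $(s,a)$ distinguish them. If $T_{s,a}$ is the number of these episodes, then the chain rule and data processing for relative entropy give, under the first instance,
\[
16\kappa^2\,\E T_{s,a}\ge\kl(1-\delta,\delta)\ge\log\frac1{2.4\,\delta}
\]
\citep[Lemma 1]{kaufmann}. Sum over the $(S-1)(A-1)$ choices of $(s,a)$.
\end{proof}

For part (b) we use combination locks whose states appear in an unknown order. A lock has to be solved from its end, and the learner does not know which state to work on next. The proof compares the noisy observations with rare exact ones, and then counts the possible runs.

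\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $B=\lfloor(S-1)/h\rfloor$ and $\nu=Bh\ge\max\{S/4,20\}$. Place $\nu$ states in the slots $(b,i)$, $1\le b\le B$, $1\le i\le h$, by a uniformly random bijection. The slots with first coordinate $b$ form lock $b$. Give each of these states an independent uniformly random action, called its \emph{key}. The key in slot $(b,i)$ moves to slot $(b,i-1)$ if $i>1$. The key in slot $(b,1)$ \emph{opens} the lock, meaning that it exits with bias $\kappa$. All other actions exit with bias $0$.

Under a deterministic policy, every action value at a lock state is $h/2$ or $h/2+g$, so each instance lies in $\cM(g)$. A policy is optimal exactly when it chooses every key. No lock state is visited twice in an episode, so an algorithm can draw the actions of a randomized policy in advance. We may thus assume that it uses deterministic policies. Let it have budget $T$, and let $F$ be the event that its output is optimal.

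\emph{A reference process.} Put $\rho=400\kappa^2\le1$, and let $\zeta_1,\dots,\zeta_T$ be independent Bernoulli$(\rho)$ variables. For the analysis only, we maintain a set of \emph{marked} states, initially empty. An episode is \emph{fresh} if it starts at an unmarked state and opens a lock. If episode $t$ is fresh and $\zeta_t=1$, we call it \emph{flagged} and mark all lock states on its path. In each lock, the marked states always occupy slots $1,\dots,i$ for some $i\ge0$.

Let $\PP$ be the joint law of the instance, the algorithm's random seed, the observed bits and the $\zeta_t$. Let $\PP'$ be the same law, except that fresh episodes return fair bits. At most $\nu$ episodes are flagged, so the expected number of fresh episodes is at most $\nu/\rho$. By the chain rule,
\begin{equation}\label{eq:kl}
\KL(\PP\,\|\,\PP')\le4\kappa^2\nu/\rho=\nu/100 .
\end{equation}

\emph{Counting runs.} Under $\PP'$, a bit is biased only if its episode starts at a marked state and opens a lock. This is determined by the slots and keys of the marked states. Generate the bits by thresholding independent uniform variables, and fix these variables and the seed. The whole run, including its output, is then determined by the following \emph{record}: the times $t_1<\dots<t_k$ of the flagged episodes and, for each of them, the lock it opens and the ordered list of newly marked states. Indeed, the slots of these states can be read from the record, and their keys are the actions prescribed for the flagged episode.

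Let $\nu_j$ be the number of unmarked states just before the $j$th flag, and let $\nu_{k+1}$ be the final number, so that $\nu=\nu_1>\dots>\nu_{k+1}\ge0$. For a given record to occur together with $F$, three things are necessary: $\zeta_{t_j}=1$ for all $j$, the $\nu-\nu_{k+1}$ marked states lie in specified slots, and all keys agree with a specified output. These have joint probability at most
\[
\rho^k\,\frac{\nu_{k+1}!}{\nu!}\,A^{-\nu}.
\]
There are at most $T^k/k!$ choices of the times and $\binom\nu k$ choices of $\nu_2,\dots,\nu_{k+1}$. Fix these. The $j$th list begins with the starting state of episode $t_j$, which is determined by the earlier part of the record. The number of choices of locks and lists is therefore at most
\[
\prod_{j=1}^kB\,\frac{(\nu_j-1)!}{\nu_{j+1}!}=\frac{B^k\,\nu!}{\nu_{k+1}!\,\nu_1\cdots\nu_k}\le\frac{B^k\,\nu!}{\nu_{k+1}!\,k!},
\]
because $\nu_1,\dots,\nu_k$ are distinct positive integers. Using $1/k!\le e^{\nu/10}(10/\nu)^k$, we obtain
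\[
\PP'(F)\le A^{-\nu}\sum_{k=0}^\nu\binom\nu k\frac{(T\rho B)^k}{(k!)^2}\le e^{\nu/5}\Big(\frac1A+\frac{100\,T\rho B}{A\nu^2}\Big)^\nu .
\]

Suppose that $T\le A\nu^2/(1000\rho B)$. Then $\PP'(F)\le(0.6\,e^{1/5})^\nu\le e^{-0.3\nu}$. Data processing gives $\PP(F)\log(1/\PP'(F))\le\KL(\PP\|\PP')+\log2$. With (\ref{eq:kl}) and $\nu\ge20$, this yields $\PP(F)<1/4$, contradicting $\delta$-correctness. Hence
\[
T>\frac{A\nu^2}{1000\rho B}=\frac{A\nu h^3}{4\cdot10^5g^2}. \qedhere
\]
\end{proof}

For part (c) we close the locks into short cycles. A key is then worth $g$ if the other keys of its cycle are known, but typically only about $g/h$ if they are guessed.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Let $\Lambda=1+\lceil2\log_2h\rceil\le S-1$, and form $B=\lfloor(S-1)/\Lambda\rfloor\ge S/(4\Lambda)$ disjoint cycles of $\Lambda$ states. Give each of these states an independent uniformly random key. With probability $1/h$ the key exits with bias $\kappa$, and otherwise it moves to the next state of the cycle. All other actions exit with bias $0$. On the cycles, $q_\star$ equals $h/2+g$ at the keys and $h/2$ elsewhere, so each instance lies in $\cM_\star(g)$.

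Consider a $\delta$-correct returns-only algorithm with budget $T$. Some cycle receives at most $T/B$ starts in expectation, and hence at most $T'=8T/B$ starts with probability at least $7/8$. By drawing the other keys at random and simulating the other cycles, we obtain an algorithm that starts at most $T'$ episodes in this cycle and names its key vector $\omega$ with probability at least $5/8$, on average over $\omega$. Let $\PP_\omega$ be the law of its run, and let $\PP_0$ be the law when all bits from this cycle are fair. Under $\PP_0$ the average success probability is at most $A^{-\Lambda}\le1/4$. By the inequalities of Pinsker and Jensen,
\begin{equation}\label{eq:pinsker}
\E_\omega\KL(\PP_0\|\PP_\omega)\ge2(3/8)^2 .
\end{equation}

Now fix a starting pair in the cycle and a randomized policy. The observed bit has mean $\frac12+\kappa f(\omega)$, where $f(\omega)$ is the probability of exiting through a key. For $i\le\Lambda$, let $X_i$ be the probability of choosing the key on the first visit to the $i$th state along the cycle, counted from the start. As functions of $\omega$, the $X_i$ are independent, lie in $[0,1]$, and have mean $1/A$. Thus $\E_\omega X_i^2\le1/A$. Separating exits in the first $\Lambda$ steps from later ones gives
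\[
f\le\frac1h\sum_{j=1}^\Lambda X_1\cdots X_j+X_1\cdots X_\Lambda .
\]
By Minkowski's inequality and the choice of $\Lambda$,
\[
(\E_\omega f^2)^{1/2}\le\frac1h\sum_{j\ge1}A^{-j/2}+A^{-\Lambda/2}\le\frac5{h\sqrt A}.
\]
Under $\PP_0$ the algorithm's choices do not depend on $\omega$, so the chain rule gives $\E_\omega\KL(\PP_0\|\PP_\omega)\le100\,T'\kappa^2/(Ah^2)$. Comparing with (\ref{eq:pinsker}), we get $T\ge BAh^4/(3000g^2)$.
\end{proof}

\subsection{Comparison with Existing Results}

For $\Delta_\star\le1$, the bound (\ref{eq:new}) is smaller than (\ref{eq:old}) by a factor $K(\Delta_\star/\Delta)^2\log^2\frac1\delta$, up to logarithms of the other parameters. By Theorem~\ref{thm:lower}(a), only such logarithms remain to be gained. For $\Delta_\star>1$ our bound is $\tilde\cO(SAK^2\log\frac1\delta)$, which we do not claim to be optimal. Theorem~\ref{thm:mces}(a) improves the dependence of (\ref{eq:old}) on $\delta$ for all gaps, without changing the algorithm.

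Theorem~\ref{thm:lower} also shows that no sharper analysis of batch MCES could give (\ref{eq:new}). By part (b), the power $K^3$ in (\ref{eq:old}) is optimal among returns-only algorithms. By part (c), replacing $\Delta$ by $\Delta_\star$ within that class costs a further factor $K$. In terms of $\Delta_\star$, discarding the visited states therefore costs a factor $\tilde\Theta(K^2)$.

Finally, the episodes of Algorithm~\ref{alg:main} contain $\tilde\cO(SAK^3\epsilon^{-2})$ transitions in expectation. A discounted MDP is the special case in which every step terminates with probability $1/H$, and then $K=\cO(H)$. In that case the algorithm matches the optimal number of transitions for a generative model \citep{azar}, while choosing the state of the simulator only $\tilde\cO(SAH^2\epsilon^{-2})$ times.

\section{Conclusion}

We have determined, up to logarithmic factors, how many episodes are needed to learn an optimal policy with exploring starts when all policies are proper and the gap is at most $1$. The answer is $SAK^2/\Delta_\star^2$, and a model-free algorithm attains it. From returns alone the answer is $SAK^4/\Delta_\star^2$, and a softmax version of MCES attains it.

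Our analysis keeps two assumptions of \citet{cry}: all policies are proper, and $K$ is known. Three questions remain open here. The first is the optimal rate for gaps larger than $1$. The second is the returns-only rate when $\Delta$ and $\Delta_\star$ are prescribed separately. The third is the complexity of first-visit Monte Carlo methods, which see the visited states but do not bootstrap, and so are not covered by parts (b) and (c) of Theorem~\ref{thm:lower}.

\appendix
\section{Proofs of Lemmas}\label{app}

\subsection{Proof of Lemma~\ref{lem:tail}}
\begin{proof}
We use the argument behind Kac's moment formula. The number of integer tuples $0\le t_1\le\dots\le t_k<\tau$ is $\binom{\tau+k-1}{k}\ge\tau^k/k!$. Given the history up to a time $t_{k-1}<\tau$, the expected number of choices of $t_k$ is at most $W$. By induction the expected number of tuples is at most $W^k$, so $\E\tau^k\le k!\,W^k$. This gives $\E e^{\tau/(2W)}\le\sum_{k\ge0}2^{-k}=2$.

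Since $0\le R\le\tau$, for $|\lambda|\le1/(2W)$ we have
\[
\E e^{\lambda R}\le1+\lambda\E R+\sum_{k\ge2}(|\lambda|W)^k\le\exp(\lambda\E R+2\lambda^2W^2).
\]
For the last statement, apply this conditionally to each $R_i$ and use Markov's inequality with $\lambda=\pm t/(4W^2)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:var}}
\begin{proof}
Let $y=(s,a)$ and $s'\sim p(\cdot|y)$. Rewards are nonnegative, so $Pv_\star(y)\le v_\star(s)\le W$. Hence
\[
\E(W-v_\star(s'))^2=(W-Pv_\star(y))^2+\Var_y(v_\star)\ge(W-v_\star(s))^2+\Var_y(v_\star).
\]
Sum this along an episode and take expectations. The squared terms telescope, and they lie in $[0,W^2]$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}
\begin{proof}
Number the episodes of the while loop by $k=1,2,\dots$. Let $U_k$ and $N_k$ be the tables after $k-1$ of these episodes, and put $b_k=n/N_k$. Both $U_k$ and $b_k$ take values in $[0,1]$ and are nonincreasing in $k$.

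Iterating the monotone map $u\mapsto\min\{1,b_k+P\overline u\}$ from $u=0$ gives in the limit a function $u_k:\cX\to[0,1]$ with
\begin{equation}\label{eq:u}
u_k=\min\{1,\ b_k+P\overline{u_k}\}.
\end{equation}
It is determined before episode $k$ begins. Moreover $u_{k+1}\le u_k$, because $b_{k+1}\le b_k$. These two facts let us control the data-dependent function $u_k$ without a union bound over policies or count vectors.

\emph{Step 1: three events.} Let $E_1$ be the event that each episode of the loop has length at most $n$ and that their total length is at most $4Wm$. The loop has at most $m$ episodes, so Lemma~\ref{lem:tail} gives
\[
\PP(E_1^c)\le2me^{-n/(2W)}+2^me^{-2m}\le(2m+1)e^{-\iota}.
\]

For a pair $y$, suppose that its $i$th visit in the loop occurs in episode $k_i$ and leads to $s'_i$. The variables $\overline{u_{k_i}}(s'_i)-P\overline{u_{k_i}}(y)$, taken to be $0$ for visits that do not occur, are martingale differences with conditional range at most $1$. Let $E_2$ be the event that, for every $y$, their mean over each of the first $4Wm/n$ blocks is at least $-1/(8W)$. By the Azuma--Hoeffding inequality, a given block fails with probability at most $e^{-n/(32W^2)}\le e^{-\iota}$. On $E_1$, no later block is completed.

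Whether a transition is recorded is decided before its outcome is seen. The recorded successors of $y$ may therefore be taken to be the initial terms of an i.i.d.\ sequence with law $p(\cdot|y)$. Let $E_3$ be the event that, for every $y$ and every $i\le5Wm$, the mean of $V_0$ over the first $i$ terms differs from $PV_0(y)$ by at most
\[
\sqrt{2\Var_y(V_0)\,\iota/i}+3W\iota/i .
\]
Since $V_0$ takes values in $[-3W,W]$, Bernstein's inequality bounds the probability of each failure by $2e^{-\iota}$. On $E_1$, the final counts are at most $n+4Wm\le5Wm$.

The total failure probability is at most $(2m+1+4WmSA/n+10WmSA)e^{-\iota}\le11WmSAe^{-\iota}$. From now on we assume that all three events hold.

\emph{Step 2: $U_k\ge u_k$ for all $k$.} We use induction on $k$. If $U_k(y)=1$ there is nothing to prove. Otherwise $U_k(y)$ is the mean of a block $I$ of targets from episodes $k_i<k$. By the induction hypothesis, $E_2$ and (\ref{eq:u}),
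\begin{align*}
U_k(y)&\ge\frac1n\sum_{i\in I}\Big(b_{k_i}(y)+\frac1{8W}+\overline{u_{k_i}}(s'_i)\Big)\\
&\ge\frac1n\sum_{i\in I}\big(b_{k_i}(y)+P\overline{u_{k_i}}(y)\big)\ \ge\ \frac1n\sum_{i\in I}u_{k_i}(y)\ \ge\ u_k(y).
\end{align*}

\emph{Step 3: the loop runs fewer than $m$ times.} Suppose that it runs $m$ times. Episode $k$ starts at a pair where $U_k=1$, follows a greedy policy for $U_k$, and ends at $\tilde s$. So the differences $U_k(y)-\overline{U_k}(s')$ over its transitions $(y,s')$ sum to $1$. Write $Y$ for the target of a transition. Summing over all transitions of all $m$ episodes gives
\begin{equation}\label{eq:three}
m=\sum\big(U_k(y)-Y\big)+\sum b_k(y)+\sum\frac1{8W}.
\end{equation}
By $E_1$, the third sum is at most $m/2$.

For the second sum, $E_1$ gives $N_{k+1}(y)-N_k(y)\le n\le N_k(y)$. Using $t\le2\log(1+t)$ for $t\in[0,1]$, and then concavity of the logarithm,
\[
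\sum b_k(y)=n\sum_y\sum_{k=1}^m\frac{N_{k+1}(y)-N_k(y)}{N_k(y)}\le2n\sum_y\log\frac{N_{m+1}(y)}n\le2nSA\log(1+4W\ell).
\]

For the first sum, fix $y$ and let $Y_1,Y_2,\dots$ be its targets. Let $z_i$ be the minimum of $1$ and the means of the complete blocks among $Y_1,\dots,Y_{i-1}$. In the first block $z_i=1$, and in each later block $z_i$ is at most the mean of the preceding block. Targets are nonnegative, so
\[
\sum_iz_i\le n+\sum_iY_i .
\]
Also $z_i\ge U_{k_i+1}(y)$, and each episode visits $y$ at most $n$ times. Hence
\[
\sum_i\big(U_{k_i}(y)-z_i\big)\le n\sum_{k=1}^m\big(U_k(y)-U_{k+1}(y)\big)\le n .
\]
Each pair thus contributes at most $2n$ to the first sum in (\ref{eq:three}).

Substituting the three bounds and $m=\ell nSA$ into (\ref{eq:three}), we get
\[
\ell\le4+4\log(1+4W\ell)\le4+4\log(5W)+4\log\ell\le4\log(40W)+\ell/2,
\]
where the last step uses $\log\ell\le\ell/8+\log8-1$. This contradicts $\ell\ge9\log(40W)$.

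\emph{Step 4: coverage.} By Step 3, the loop ends at an index $k$ with $U_k<1$ everywhere. By Step 2, $u_k<1$ everywhere, so (\ref{eq:u}) becomes $u_k=b_k+P\overline{u_k}$. Iterating this along any policy $\pi$ gives $\sum_yd^\pi_x(y)b_k(y)\le u_k(x)<1$. Since $b_k=n/N$, this is the first claim.

\emph{Step 5: estimation.} Since $\|V_0-v_\star\|_\infty\le3\alpha$, we have $\Var_y(V_0)\le2\Var_y(v_\star)+18\alpha^2$. Lemma~\ref{lem:var} then gives $\sum_yd_x^\pi(y)\Var_y(V_0)\le2W^2+18W\alpha^2$. By $E_3$, the Cauchy--Schwarz inequality and Step 4,
\[
\sum_yd^\pi_x(y)|D(y)-PV_0(y)|\le\sqrt{\frac{2\iota}n\big(2W^2+18W\alpha^2\big)}+\frac{3W\iota}n\le2\sqrt{\frac\iota n}\big(W+3\sqrt W\alpha\big)+\frac{3W\iota}n .
\]
Finally, $\sqrt{\iota/n}\le\epsilon/(150W)$ and $\epsilon\le\min\{1,\alpha\}$, so the right side is at most $9\alpha/150\le\alpha/16$.
\end{proof}

\end{document}
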